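# OPTIMALITY CONDITIONS FOR ROBUST LINEAR-CONVEX CONTROL PROBLEMS WITH MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the normal Maximum Principle of Becerril and Hermosilla to linear-convex problems whose data depend on an unknown scenario in a compact metric space. The constraints must hold in every scenario, the control reacts causally to a continuous exogenous signal, and the criterion is the largest expected cost over a closed convex set of laws. The conditions we obtain are sufficient. They are also necessary under a Slater condition and lower semicontinuity of the constraint sets, if the equality constraints involve only the control and the control constraints are known to the controller. All multipliers are countably additive, and no rank or recourse assumption is made. A second characterization allows mixed equality constraints. It applies when the signal reveals the current data and bounded states admit only bounded controls, again under interiority and lower semicontinuity assumptions. Its costate is a bounded semimartingale under a probability that is itself a multiplier. Examples show that the new terms cannot be omitted.

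**Keywords.** Convex optimal control, Mixed constraints, Robust control, Nonanticipative strategies, Maximum Principle

## 1. Introduction

When a mixed constraint satisfies no rank or bounded slope condition, the costate in the Maximum Principle may jump. For smooth problems this nonregular case is treated in [5] with finitely additive multipliers, and in [9], following Dubovitskii and Milyutin, with measures. Normality is studied in [4]. For linear-convex problems, Becerril and Hermosilla [6] give conditions in normal form, with a costate of bounded variation, that are sufficient and, under a Slater condition, necessary. Their approach is convex duality for problems of Bolza; see also [17, 14]. In all these works the data are known exactly.

Here the dynamics, the cost and the constraints depend on a scenario, and the constraints must hold whichever scenario occurs. The controller learns about the scenario by watching a signal. The model covers open-loop controls, delayed observations and the nonanticipative strategies of differential games, with worst-case, expected or distributionally robust costs. With a single scenario it is the problem of [6].

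We prove that, under Slater and semicontinuity assumptions, optimality is still equivalent to a Maximum Principle. For general information, each scenario has a costate of bounded variation, and the scenarios are coupled by a term with zero conditional mean. If the current data are observed, that term can be replaced by a martingale in the costate equation, even when the problem contains no randomness.

The closest results we know belong to two groups. The first is the minimax Maximum Principle of Vinter [21], extended to pure state constraints in [12] and to mixed constraints in [2]. These papers allow nonlinear dynamics, which we do not. They give necessary conditions for open-loop controls, and [2] assumes a Mangasarian–Fromovitz or rank condition. Our conditions are necessary and sufficient, apply to causal strategies, and need no such regularity.

The second group is convex stochastic optimization under a fixed probability; see [7, 19, 3] and, for recent discrete-time results, [1]. There, hard constraints generally lead to finitely additive multipliers. The usual remedy is to assume relatively complete recourse, or to add the constraints induced by future feasibility, which are seldom explicit. We use only the normal cones of the given constraints and let the probability be a multiplier. In exchange, the scenario set must be compact. We know of no earlier characterization of this kind for nonregular mixed constraints in continuous time.

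Several ideas are borrowed. A measure on the scenarios serves as a multiplier in [21, 10]. Multipliers for information constraints come from [19, 3], and martingale costates from [7]. The use of an auxiliary stochastic problem to evaluate a deterministic linear-convex game is due to Krasovskii; see [13]. The comparison of continuous and measurable decisions goes back to [16, 18].

Section 2 states the problem and the theorems. Section 3 constructs multipliers from a perturbed problem, and Section 4 contains the proofs. Section 5 compares the results with [6], whose necessity theorem needs three amendments. It also gives an application to differential games and two examples.

## 2. Statement of the Problem and Main Results

Let $\mathcal W$ be a compact metric space of *scenarios* and set $T:=[0,1]\times\mathcal W$. The controller observes a continuous signal $o:T\to\mathbb R^k$. A map or multifunction $h$ on $T$ is called *observable* if
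$$o(\cdot,w)=o(\cdot,w')\text{ on }[0,t]\quad\Longrightarrow\quad h(t,w)=h(t,w').$$
A *strategy* is a bounded, Borel, observable map $u:T\to\mathbb R^m$. Its state $x=x^u$ is the solution of
$$x(t,w)=b(t,w)+\int_0^t\big[A(s,w)x(s,w)+B(s,w)u(s,w)\big]ds .$$
The term $b$ contains the initial state, the accumulated drift and any additive disturbance.

Let $\mathcal P$ be a set of Borel probabilities on $\mathcal W$. For bounded Borel maps $(x,u)$ on $T$ and $F$ on $\mathcal W$, put
$$J(x,u)(w):=\int_0^1\ell(t,w,x(t,w),u(t,w))\,dt,\qquad \rho(F):=\sup_{P\in\mathcal P}\int F\,dP .$$
Omitting the arguments $(t,w)$, the problem is
$$(\mathrm P)\qquad\begin{cases}\text{Minimize}&\rho(J(x,u))\ \text{ over all strategies }u,\text{ with }x=x^u,\\ \text{subject to}&f(x,u)\le0,\quad Cx+Du=\zeta,\quad x\in K,\quad u\in U,\\ &\text{for every }w\in\mathcal W\text{ and a.e. }t\in[0,1].\end{cases}$$
A pair $(x^u,u)$ satisfying these constraints is an *admissible process*. A *solution* is an admissible process of least cost.

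### 2.1. Standing assumptions

- (A1) $\ell,f:T\times\mathbb R^{n+m}\to\mathbb R$ are continuous, and convex in $(x,u)$.
- (A2) $A,B,C,D,\zeta$ and $b$ are continuous on $T$.
- (A3) $K:T\rightrightarrows\mathbb R^n$ and $U:T\rightrightarrows\mathbb R^m$ have closed graphs and convex values.
- (A4) $\mathcal P$ is nonempty, convex and closed under weak convergence.

**Remark 2.1.** A constant signal gives open-loop controls. If $\mathcal W$ is a compact set of continuous paths, then $o(t,w)=w(t)$ gives nonanticipative strategies, and $o(t,w)=w((t-\delta)^+)$ gives delayed ones. The criterion is the worst-case cost when $\mathcal P$ contains all probabilities, and an expected cost when $\mathcal P$ is a singleton.

**Notation.** We write $\partial$ for the convex subdifferential in $(x,u)$, $N_S$ for the normal cone of a convex set $S$, and $\operatorname{pr}_S$ for the metric projection. The transpose of $A$ is $A^*$, and $\mathbb B(x,r)$ is a closed ball. Arcs of bounded variation are right-continuous. A multifunction is *continuous* if it has closed graph and is lower semicontinuous (lsc).

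The Borel subsets of $T$ with observable indicator form a $\sigma$-field $\mathcal G$. Strategies are thus the bounded $\mathcal G$-measurable maps.

### 2.2. Main results

As in [6], define
$$\Omega(t,w):=\{(x,u): f(x,u)\le0,\ Cx+Du=\zeta,\ x\in K,\ u\in U\},$$
$$\mathbf X(t,w):=\{x:(x,u)\in\Omega(t,w)\text{ for some }u\}.$$
By Lemma 3.1, an admissible control can be changed on a null set of times in each scenario so that $(x,u)\in\Omega$ whenever $t>0$. We always use such a version.

**Theorem 2.1.** *Let $(x,u)$ be admissible. Suppose that there exist*

- *$P\in\mathcal P$ and a Borel probability $Q$ on $\mathcal W$ such that $P=\lambda_0Q$ with $\lambda_0$ bounded;*
- *a kernel $(\theta_w)$ of measures on $]0,1]$, singular with respect to Lebesgue measure, such that $\gamma(dt,dw):=(dt+\theta_w(dt))Q(dw)$ is finite;*
- *arcs $p(\cdot,w)$ of bounded variation, with $dp=\dot p\,dt+\xi_p\,d\theta_w$ on $]0,1]$;*
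- *a $\gamma$-integrable map $\eta:T\to\mathbb R^m$;*

*for which the following hold:*

(i) *$p(1,w)=0$ for $Q$-a.e. $w$;*

(ii) *$\int J(x,u)\,dP=\rho(J(x,u))$;*

(iii) *for $Q$-a.e. $w$ and a.e. $t$,*
$$\begin{pmatrix}\dot p+A^*p\\ B^*p+\eta\end{pmatrix}\in\lambda_0\,\partial\ell(x,u)+N_\Omega(x,u);$$

(iv) *$(\xi_p,\eta)\in N_\Omega(x,u)$ for $Q$-a.e. $w$ and $\theta_w$-a.e. $t$;*

(v) *$\int\langle\eta,v\rangle\,d\gamma=0$ for every strategy $v$.*

*Then $(x,u)$ is a solution of* (P).

**Theorem 2.2.** *Suppose that $C=0$, that $Z:=\{u\in U:Du=\zeta\}$ is observable, and that $K$ and $Z$ are lsc. Suppose also that there are a strategy $\bar u$, with state $\bar x$, and $r>0$ such that*
$$f(\bar x,\bar u)\le-r,\qquad \mathbb B(\bar x,r)\subseteq K,\qquad\bar u\in Z\qquad\text{everywhere on }T.\tag{S1}$$
*Then every solution of* (P) *has multipliers as in Theorem 2.1. Moreover, $p$ is Borel and its variation is bounded uniformly in $w$.*

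We say that the *information is complete* if $A,B,b,\ell$ and $\Omega$ are observable. The controller then knows the current data and state, but not necessarily their future.

Given $P=\lambda_0Q$, let $(\mathcal F_t)$ be the right-continuous, $Q$-completed filtration generated by $o$. Let $\Lambda(t):=\mathbb E_Q[\lambda_0\mid\mathcal F_t]$, in its right-continuous version. A *$Q$-costate* is a bounded adapted càdlàg process $p$ such that
$$dp=\dot p\,dt+\xi_p\,d\theta+dM .$$
Here $M$ is a martingale, the first two terms define a predictable process of integrable variation, and $\theta$ is increasing with paths singular with respect to Lebesgue measure.

**Theorem 2.3.** *Suppose that the information is complete.*

(a) *An admissible process $(x,u)$ is a solution if there are $P=\lambda_0Q$ as above and a $Q$-costate $p$ satisfying* (i), (ii) *and, for $Q$-a.e. $w$,*
$$\begin{pmatrix}\dot p+A^*p\\ B^*p\end{pmatrix}\in\Lambda\,\partial\ell(x,u)+N_\Omega(x,u)\quad\text{for a.e. }t,\tag{iii$'$}$$
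$$\xi_p\in N_{\mathbf X}(x)\quad d\theta\text{-a.e.}\tag{iv$'$}$$

(b) *Conversely, every solution has such multipliers under the following assumptions:*

- (B1) *for each $R$, the set of all $u$ such that $(x,u)\in\Omega(t,w)$ for some $(t,w)$ and some $|x|\le R$ is bounded;*
- (B2) *$\mathbf X$ is lsc on $T$, and $\Omega(t,\cdot)$ is lsc on $\mathcal W$ for a.e. $t$;*
- (S2) *there are an admissible process $(\bar x,\bar u)$ and $r>0$ with $\mathbb B(\bar x,r)\subseteq\mathbf X$ on $T$.*

**Remark 2.2.** The conditions are normal, since $\int\lambda_0\,dQ=1$. Nevertheless $\lambda_0$ may vanish on a set of positive $Q$-measure. Such scenarios carry no weight in the cost but restrict the control. Condition (ii) includes the attainment of the supremum defining $\rho$, although $J(x,u)$ need not be semicontinuous in $w$.

**Remark 2.3.** One always has
$$N_\Omega(x,u)\supseteq N_K(x)\times N_U(u)+\bigcup_{\mu\ge0,\ \mu f(x,u)=0}\mu\,\partial f(x,u)+\{(C^*\lambda,D^*\lambda):\lambda\in\mathbb R^l\}.$$
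By [15, Corollaries 23.7.1 and 23.8.1], equality holds at every $(t,w)$ where
$$\text{some }(x,u)\in\operatorname{ri}K\times\operatorname{ri}U\text{ satisfies }f(x,u)<0\text{ and }Cx+Du=\zeta.\tag{H}$$
Under (H), the inclusions can therefore be written with the multipliers $\mu,\lambda$ of [6]. They are chosen measurably by the selection argument of [6, Lemma 3.4].

## 3. The Perturbed Problem and its Multipliers

We perturb (P) by continuous functions, so that the multipliers are measures. The resulting Lagrangian inequality applies at first only to test functions with suitable continuity. We then extend it by approximation to Borel functions, which include the solution.

### 3.1. Selections

We use the following facts from [20].

- A measurable multifunction with nonempty closed values has a sequence of measurable selections that is dense in each value. Projections of measurable maps onto it are measurable when the values are convex. Cluster sets of measurable sequences are measurable multifunctions (Chapter 14).
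- If nonempty closed convex sets $F_j$ converge to $F$ in the Painlevé–Kuratowski sense and $a_j\to a$, then $\operatorname{pr}_{F_j}(a_j)\to\operatorname{pr}_F(a)$ (Proposition 4.9).
- If, in addition, $F_j,F\subseteq\mathbb R^{n+m}$, $z_j\to z$, and $z$ is interior to the projection of $F$ on $\mathbb R^n$, then (Theorem 4.32)
$$\{v:(z_j,v)\in F_j\}\to\{v:(z,v)\in F\}.\tag{1}$$

An observable multifunction with closed graph is $\mathcal G$-measurable.

**Lemma 3.1.** *If $(x,u)$ is admissible, there is a strategy $u'$, equal to $u$ for a.e. $t$ in each scenario, such that $(x,u')\in\Omega$ whenever $t>0$.*

*Proof.* For $t>0$, let $u_j(t,w)$ be the mean of $u(\cdot,w)$ over $[t-t/j,t]$. These maps are uniformly bounded and $\mathcal G$-measurable. Let $u'$ be a $\mathcal G$-measurable selection of their cluster set, and keep the value of $u$ at $t=0$. By Lebesgue's differentiation theorem, $u'=u$ for a.e. $t$.

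Fix $(t,w)$ with $t>0$, and $\varepsilon>0$. Since $\Omega$ has closed graph and $(x,u)$ is bounded, $(x,u)(s,w)$ lies in the closed convex set $\Omega(t,w)+\mathbb B(0,\varepsilon)$ for a.e. $s$ near $t$. Take means, pass to the cluster point and let $\varepsilon\to0$. □

**Lemma 3.2.** *Let $\gamma$ be a finite Borel measure on $T$. Every bounded Borel map $h$ is the $\gamma$-a.e. limit of uniformly bounded continuous maps. If $h$ is observable, these can be chosen observable.*

*Proof.* The first assertion follows from the theorems of Lusin and Tietze. For the second, consider the continuous map
$$\pi(t,w):=(t,o(\cdot\wedge t,w))\in[0,1]\times C([0,1];\mathbb R^k).$$
Its image is compact, and it has a Borel right inverse $\sigma$ by the Kuratowski–Ryll-Nardzewski theorem. If $h$ is observable, then $h=(h\circ\sigma)\circ\pi$. Approximate $h\circ\sigma$ on $\pi(T)$ with respect to the image of $\gamma$, and compose with $\pi$. □

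This proof also shows that $\mathcal G$ is generated by $\pi$.

**Lemma 3.3.** *On a finite measure space, let $F$ be a measurable multifunction with closed convex values. Let $h$ be a finite convex integrand such that $h(s)$ is integrable for every bounded measurable $s$. If $s_0$ minimizes $\int h(s)$ among the bounded measurable selections of $F$, then $0\in\partial h(s_0)+N_F(s_0)$ a.e.*

*Proof.* Let $(s_j)$ be measurable selections dense in $F$. Replacing $s_0$ by $s_j$ on $\{|s_j|\le i,\ h(s_j)<h(s_0)\}$ shows that this set is null for all $i,j$. Hence $s_0$ minimizes $h$ over $F$ almost everywhere. The sum rule applies because $h$ is finite. □

### 3.2. The Lagrangian inequality

Write $\Omega=\Gamma\cap(\mathbb R^n\times Z)$, where $\Gamma$ and $Z$ have closed graphs and convex values. Let $Y$ be a linear subspace of $C(T;\mathbb R^{n+m})$, with the uniform norm. We choose $\Gamma,Z,Y$ in Section 4.

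For $y\in Y$ and $a\in C(\mathcal W)$, define
$$\vartheta(y,a):=\inf_v\ \rho\big(J((x^v,v)+y)+a\big).$$
The infimum is over the strategies $v$ such that $v\in Z$ and $(x^v,v)+y\in\Gamma$ for every $w$ and a.e. $t$. Thus $V:=\vartheta(0,0)$ is the value of (P).

A *test pair* $(s,v)$ consists of a bounded Borel selection $s$ of $\Gamma$ and a strategy $v$ that is a selection of $Z$.

**Lemma 3.4.** *Suppose that $V$ is finite and that $\vartheta(\cdot,0)$ is bounded above near $0$. Then there are $P\in\mathcal P$ and a finite $\mathbb R^{n+m}$-valued Borel measure $\nu$ on $T$ such that*
$$L(s,v):=\int J(s)\,dP-\int\langle s-(x^v,v),d\nu\rangle\ \ge\ V\tag{2}$$
*for every test pair for which $s-(x^v,v)\in Y$ and $J(s)$ is continuous.*

*Proof.* The functional $\rho$ is sublinear and monotone, and $x^v$ is affine in $v$. Hence $\vartheta$ is convex and $\vartheta(y,a)\le\vartheta(y,0)+\rho(a)$. Being finite at the origin and bounded above near it, $\vartheta$ has a continuous subgradient there. By the Hahn–Banach and Riesz theorems, there are finite measures $\nu$ and $P$, the latter a priori signed, with
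$$\vartheta(y,a)\ge V+\int\langle y,d\nu\rangle+\int a\,dP .$$
Taking $y=0$ gives $\int a\,dP\le\rho(a)$ for all $a\in C(\mathcal W)$. By (A4) and separation, $P\in\mathcal P$.

For a test pair as in the statement, take $y=s-(x^v,v)$ and $a=-J(s)$. Then $\vartheta(y,a)\le\rho(0)=0$, which gives (2). □

### 3.3. The costate in each scenario

Set $c:=1+|\nu|(T)$ and
$$Q(E):=c^{-1}\big(P(E)+|\nu|([0,1]\times E)\big).$$
Then $Q$ is a probability, and $P=\lambda_0Q$ with $0\le\lambda_0\le c$.

Let $N$ be a $dt\otimes Q$-null Borel set carrying the singular part of $|\nu|$ with respect to $dt\otimes Q$. Disintegrate that part as $\theta_w(dt)Q(dw)$. Put
$$\gamma:=(dt+\theta_w(dt))Q(dw),\qquad\chi:=\mathbf 1_{T\setminus N}.$$
Then $dt\otimes Q=\chi\gamma$, and $\nu=(\alpha,\beta)\gamma$ for Borel maps $\alpha$ and $\beta$ with values in $\mathbb R^n$ and $\mathbb R^m$.

For $Q$-a.e. $w$ the measure $\theta_w$ is singular. Since $|\nu|([0,1]\times E)\le cQ(E)$, we also have $\int|\alpha|\,(dt+d\theta_w)\le c$ for $Q$-a.e. $w$. Set $\alpha$ and $\theta_w$ to zero in the exceptional scenarios, and define $\hat p$ by
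$$\hat p(t)=\int_t^1A^*\hat p\,ds-\int_{]t,1]}\alpha\,(ds+d\theta_w).\tag{3}$$
Picard iteration and Gronwall's inequality show that $\hat p$ is Borel, and that $\hat p$ and its variation are bounded uniformly in $w$.

**Lemma 3.5.** (a) *If uniformly bounded test pairs $(s_j,v_j)$ converge $\gamma$-a.e. to a test pair $(s,v)$, then $L(s_j,v_j)\to L(s,v)$.*

(b) *For every strategy $u$ with state $x$ and every test pair $(s,v)$,*
$$\begin{aligned}L(s,v)-\int J(x,u)\,dP={}&\int\Big[\chi\lambda_0\big(\ell(s)-\ell(x,u)\big)-\langle(\alpha,\beta),s-(x,u)\rangle\Big]d\gamma\\&+\int\langle\beta-\chi B^*\hat p,\ v-u\rangle\,d\gamma .\end{aligned}\tag{4}$$

*Proof.* (a) For $Q$-a.e. $w$ the convergence holds for a.e. $t$. For such $w$, $J(s_j)(w)\to J(s)(w)$ and $x^{v_j}(\cdot,w)\to x^v(\cdot,w)$ uniformly. Both $P$ and the $\mathcal W$-marginal of $|\nu|$ are absolutely continuous with respect to $Q$, so dominated convergence applies.

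(b) The arc $e:=x^v-x$ satisfies $e(0)=0$ and $\dot e=Ae+B(v-u)$. Since $\hat p(1)=0$, integration by parts and (3) give
$$\int\langle\alpha,e\rangle\,(dt+d\theta_w)=-\int_0^1\langle B^*\hat p,v-u\rangle\,dt .$$
Integrate with respect to $Q$ and substitute into (2), using $s-(x^v,v)=s-(x,u)-(e,v-u)$. □

## 4. Proof of the Main Results

### 4.1. Sufficient conditions

*Proof of Theorem 2.1.* Let $(z,v)$ be admissible and put $e:=z-x$. For $Q$-a.e. $w$, integration by parts and (i), (iii), (iv) give
$$\begin{aligned}0&=\int_0^1\big[\langle\dot p+A^*p,e\rangle+\langle B^*p,v-u\rangle\big]dt+\int\langle\xi_p,e\rangle\,d\theta_w\\&\le\lambda_0\big(J(z,v)-J(x,u)\big)-\int\langle\eta,v-u\rangle\,(dt+d\theta_w).\end{aligned}$$
After integration with respect to $Q$, the last term vanishes by (v). Using (ii),
$$\rho(J(z,v))\ge\int J(z,v)\,dP\ge\int J(x,u)\,dP=\rho(J(x,u)).\qquad\square$$

*Proof of Theorem 2.3(a).* We prove a slightly more general inequality, for use in Section 5. Let $(z,v)$ be bounded and predictable, with $(z,v)\in\Omega$ for $t>0$. Suppose that $e:=z-x$ satisfies
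$$e(0)=0,\qquad\dot e=Ae+B(v-u)+\delta,$$
with $\delta$ bounded. Integration by parts gives
$$\langle p(t),e(t)\rangle=\int_0^t\big[\langle\dot p,e\rangle+\langle p,\dot e\rangle\big]ds+\int_{]0,t]}\langle\xi_p,e\rangle\,d\theta+\int_0^t\langle e,dM\rangle .$$
The last term is a local martingale. By this identity it is dominated by an integrable variable, so it has mean zero.

Take expectations at $t=1$ and use (i), (iii′) and (iv′). Since $\ell(z,v)-\ell(x,u)$ is adapted, $\Lambda$ may be replaced by $\lambda_0$ under the expectation. We obtain
$$0\le\int\big[J(z,v)-J(x,u)\big]dP+\mathbb E_Q\int_0^1\langle p,\delta\rangle\,dt.\tag{5}$$
Under complete information, admissible processes are $\mathcal G$-measurable. They are therefore predictable, because $\pi$ is continuous and adapted. Apply (5) with $\delta=0$ and conclude from (ii) as above. □

### 4.2. Necessary conditions for general information

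*Proof of Theorem 2.2.* Let $(x,u)$ be a solution. Take $Z$ as in the statement, and
$$\Gamma:=\{(x,u):x\in K,\ f(x,u)\le0\},\qquad Y:=C(T;\mathbb R^{n+m}).$$
By (S1) and the uniform continuity of $f$ on bounded sets, $(\bar x,\bar u)+y\in\Gamma$ for all small $y\in Y$. Thus $\vartheta(\cdot,0)$ is bounded above near $0$, and Lemma 3.4 applies.

*Step 1: inequality (2) holds for all test pairs.* By (S1) and convexity, the points where $f<0$ are dense in each value of $\Gamma$. Since $K$ is lsc and $f$ is continuous, $\Gamma$ is lsc. Hence $\Gamma$ and $Z$ are continuous.

Given a test pair $(s,v)$, Lemma 3.2 provides uniformly bounded continuous maps $s_j\to s$ and $v_j\to v$ $\gamma$-a.e., with $v_j$ observable. The pairs $(\operatorname{pr}_\Gamma s_j,\operatorname{pr}_Zv_j)$ are continuous test pairs, so they satisfy (2). As projections are nonexpansive, these pairs are uniformly bounded and converge to $(s,v)$ $\gamma$-a.e. Lemma 3.5(a) gives $L(s,v)\ge V$.

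*Step 2: the solution minimizes $L$.* Since $x(0,\cdot)=\bar x(0,\cdot)$, setting $u(0,\cdot):=\bar u(0,\cdot)$ makes $((x,u),u)$ a test pair. Therefore
$$V\le L((x,u),u)=\int J(x,u)\,dP\le\rho(J(x,u))=V.\tag{6}$$
This proves (ii), and shows that (4) is nonnegative for every test pair.

*Step 3: pointwise conditions.* Take $v=u$ in (4). Lemma 3.3, on the Borel $\sigma$-field, gives
$$(\alpha,\beta)\in\chi\lambda_0\,\partial\ell(x,u)+N_\Gamma(x,u)\qquad\gamma\text{-a.e.}$$
Let $q$ be the conditional expectation of $\chi B^*\hat p-\beta$ given $\mathcal G$, for the finite measure $\gamma$. Taking $s=(x,u)$ in (4) gives $\int\langle q,v-u\rangle\,d\gamma\le0$ for every strategy $v\in Z$. Lemma 3.3, now on $\mathcal G$, gives $q\in N_Z(u)$ $\gamma$-a.e.

Define $\eta:=\beta+q-\chi B^*\hat p$. Its conditional expectation given $\mathcal G$ is zero, which is (v). Since $N_\Gamma+\{0\}\times N_Z\subseteq N_\Omega$,
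$$(\alpha,\ \chi B^*\hat p+\eta)\in\chi\lambda_0\,\partial\ell(x,u)+N_\Omega(x,u)\qquad\gamma\text{-a.e.}\tag{7}$$
Take $p:=\hat p$. By (3), condition (i) holds, $\dot p+A^*p=\alpha$ a.e., and $\xi_p=\alpha$ $\theta_w$-a.e. Thus (7) is (iii) off $N$ and (iv) on $N$.

Finally, delete any atom of $\theta_w$ at $t=0$. This does not affect (3), and (v) is preserved because $\{t>0\}\in\mathcal G$. □

### 4.3. Necessary conditions for complete information

We need three standard facts on processes; see [8, Chapter VI] and [11, Sections I.2 and I.3].

- (F1) On $]0,1]$, every predictable process is $Q$-indistinguishable from one that is predictable for the uncompleted filtration of $o$, and hence $\mathcal G$-measurable.
- (F2) A bounded measurable right-continuous process $\hat p$ of integrable variation has a bounded càdlàg optional projection $p$, with $p(t)=\mathbb E_Q[\hat p(t)\mid\mathcal F_t]$. There is a predictable process $\Pi$ of integrable variation such that $p-\Pi$ is a martingale and, for all bounded predictable $h$,
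$$\mathbb E_Q\int_{]0,1]}\langle h,d\hat p\rangle=\mathbb E_Q\int_{]0,1]}\langle h,d\Pi\rangle .$$
- (F3) Such a $\Pi$ has a decomposition $d\Pi=\dot p\,dt+\xi_p\,d\theta$ with $\dot p,\xi_p,\theta$ predictable. The process $\theta$ is increasing and integrable, and $d\theta$ is carried by a predictable $dt\otimes Q$-null set.

*Proof of Theorem 2.3(b).* Let $(x,u)$ be a solution. Take $\Gamma:=\Omega$ and $Z:=\mathbb R^m$. Let $Y$ consist of the maps $(y,0)$ with $y:T\to\mathbb R^n$ continuous and observable.

Write $S(z):=\{v:(z,v)\in\Omega\}$. By (B1), $\mathbf X$ has closed graph, so it is continuous by (B2).

*Step 1: $\vartheta(\cdot,0)$ is bounded above near $0$.* Let $\mathbf e_1,\dots,\mathbf e_n$ be the canonical basis and put $v_i^\pm:=\operatorname{pr}_{S(\bar x\pm r\mathbf e_i)}(0)$. These are strategies, by (S2) and (B1). For $h\in\mathbb R^n$, define
$$\kappa(h):=\frac1r\sum_{i=1}^n\big[h_i^+(v_i^+-\bar u)+h_i^-(v_i^--\bar u)\big],$$
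where $h_i^\pm$ are the positive and negative parts of $h_i$. The map $\kappa$ vanishes at $0$ and is Lipschitz in $h$, uniformly on $T$. By convexity, $(\bar x+h,\bar u+\kappa(h))\in\Omega$ whenever $t>0$ and $\sum_i|h_i|\le r$.

Given $(y,0)\in Y$, solve
$$\dot h=Ah+B\kappa(h+y),\qquad h(0)=0 .$$
Picard iteration shows that $h$ is $\mathcal G$-measurable. Gronwall's inequality gives $\|h\|_\infty\le c_1\|y\|_\infty$, with $c_1$ independent of $y$. The strategy $v:=\bar u+\kappa(h+y)$ has state $\bar x+h$. For small $y$, the pair $(x^v+y,v)$ therefore lies in $\Omega$ for $t>0$ and is uniformly bounded. This proves the claim, so Lemma 3.4 applies.

*Step 2: a continuous interior selection of $\mathbf X$.* Let $(a_j)_{j\ge1}$ be dense in a ball containing all the balls $\mathbb B(\bar x(t,w),r)$, and set
$$z^\circ:=\sum_{j\ge1}2^{-j}\operatorname{pr}_{\mathbf X}(a_j).$$
This is a continuous observable selection of $\mathbf X$. A hyperplane supporting $\mathbf X$ at $z^\circ$ would contain every $\operatorname{pr}_{\mathbf X}(a_j)$, hence a dense subset of $\mathbb B(\bar x,r)$. This is impossible, so $z^\circ\in\operatorname{int}\mathbf X$ everywhere.

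*Step 3: $L((z,v),v)\ge V$ for every bounded $\mathcal G$-measurable selection $(z,v)$ of $\Omega$.* By Lemma 3.2, choose uniformly bounded continuous observable maps $(z_j',v_j')\to(z,v)$ $\gamma$-a.e. For $\varepsilon\in\,]0,1[$, put
$$z_j:=(1-\varepsilon)\operatorname{pr}_{\mathbf X}(z'_j)+\varepsilon z^\circ,\qquad v_j:=\operatorname{pr}_{S(z_j)}(v_j').$$
Then $z_j$ is continuous and observable, with values in $\operatorname{int}\mathbf X$. By (B1), the $v_j$ are strategies bounded uniformly in $j$ and $\varepsilon$.

By (B2) and (1), $v_j(t,\cdot)$ is continuous on $\mathcal W$ for a.e. $t$. Dominated convergence and Gronwall's inequality then show that $J(z_j,v_j)$ is continuous on $\mathcal W$ and that $x^{v_j}$ is continuous on $T$. The state $x^{v_j}$ is observable because the information is complete. Hence $(z_j-x^{v_j},0)\in Y$, and (2) holds for $((z_j,v_j),v_j)$.

As $j\to\infty$, another use of (1) gives, $\gamma$-a.e.,
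$$z_j\to z_\varepsilon:=(1-\varepsilon)z+\varepsilon z^\circ,\qquad v_j\to v_\varepsilon:=\operatorname{pr}_{S(z_\varepsilon)}(v).$$
Let $v^\circ:=\operatorname{pr}_{S(z^\circ)}(0)$. By convexity $(1-\varepsilon)v+\varepsilon v^\circ\in S(z_\varepsilon)$, so $|v_\varepsilon-v|\le\varepsilon|v^\circ-v|$. Thus $(z_\varepsilon,v_\varepsilon)\to(z,v)$ uniformly as $\varepsilon\to0$. Two applications of Lemma 3.5(a) prove the claim.

*Step 4: pointwise conditions.* At $t=0$ we have $x=\bar x\in\mathbf X$, so we may redefine $u$ there as $\operatorname{pr}_{S(x)}(0)$. Step 3 then applies to $(x,u)$, and (6) follows. In particular, (ii) holds.

Let $(z,v)$ be as in Step 3 and equal to $(x,u)$ at $t=0$. Put $s=(z,v)$ in (4). The terms in $\beta$ cancel. By (3), $\alpha\,(dt+d\theta_w)=d\hat p+A^*\hat p\,dt$ on $]0,1]$. Writing $\Delta\ell:=\ell(z,v)-\ell(x,u)$, we get
$$0\le\mathbb E_Q\Big[\int_0^1\big(\lambda_0\Delta\ell-\langle A^*\hat p,z-x\rangle-\langle B^*\hat p,v-u\rangle\big)dt-\int_{]0,1]}\langle z-x,d\hat p\rangle\Big].$$
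Let $p$ be the optional projection of $\hat p$. By (F2) and (F3), it is a $Q$-costate with $p(1)=0$. Every factor above other than $\lambda_0$ and $\hat p$ is predictable. Hence
$$0\le\mathbb E_Q\Big[\int_0^1\big(\Lambda\Delta\ell-\langle\dot p+A^*p,z-x\rangle-\langle B^*p,v-u\rangle\big)dt-\int_{]0,1]}\langle\xi_p,z-x\rangle\,d\theta\Big].$$
In the first integral, $\Lambda$ and $p$ may be replaced by their left limits. By (F1), all coefficients and the null set in (F3) can then be taken $\mathcal G$-measurable.

Apply Lemma 3.3 on $]0,1]\times\mathcal W$, with the $\sigma$-field $\mathcal G$ and the measure $(dt+d\theta)Q(dw)$. Off the null set it gives (iii′). On that set it gives $(\xi_p,0)\in N_\Omega(x,u)$, which is (iv′). □

## 5. Discussion of the Main Results and Examples

### 5.1. A single scenario

Let $\mathcal W$ be a point and $b(t)=\chi_0+\int_0^t\varphi\,ds$. Then $\lambda_0=1$, martingales are constant, and (v) forces $\eta=0$. Both sets of conditions reduce to those of [6], through Remark 2.3. In particular, Theorem 2.1 contains [6, Theorem 2.1].

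Assumption (A5) of [6] implies (B1). The Slater condition (H′) of [6] implies (S2) when $\bar x(0)=\chi_0$. Theorem 2.3(b) therefore gives [6, Theorem 2.2], and under (S2) it needs neither $C=0$, nor a Lipschitz cost, nor the coercivity assumption (A6) of [6]. This special case is close to Rockafellar's theory [17], and it is not where we claim novelty.

The deduction uses three provisos absent from the statement in [6]. None can simply be dropped.

1. *The Slater process starts at $\chi_0$.* Take $\dot x=u$, $f=x^2+u^2-1$, $K=U=\mathbb R$, $\ell=x$ and $\chi_0=1$. Condition (H′) of [6] holds with $(\bar x,\bar u)=(0,0)$. The solution is $x=\cos t$. On $]0,1]$ the conditions force $\dot p=1-p\cot t$ with no singular part. Hence $p=(\cos1-\cos t)/\sin t$, which is unbounded.

2. *$\mathbf X$ is lsc.* Take $\dot x=u\in[-1,1]$, $f=-1$, $\ell=-x$ and $\chi_0=0$. Let $K(t)=[-1,\frac14]$ for $t<\frac12$ and $K(t)=[-1,1]$ otherwise. The conditions force $p=0$ on $]\frac14,\frac12[$ and $p=1-t$ on $]\frac12,1]$. So $p$ jumps at $\frac12$, although $x(\frac12)=\frac14$ is interior to $\mathbf X(\frac12)$.

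3. *The point in* (H) *satisfies the equality constraint.* Take $\dot x=0$, $\chi_0=0$, $K=[-1,1]$, $f=-1$ and $\ell=u_2$. Let $U$ be the unit disc and impose $u_1=1$. The only admissible control is $(1,0)$, and no $\lambda$ satisfies $(-\lambda,0)\in(0,1)+N_U(1,0)$.

### 5.2. Differential games

Let $\Delta\subset\mathbb R^n$ be nonempty, compact and convex. Let $\mathcal W$ be the set of Lipschitz paths with $w(0)=0$ and $\dot w\in\Delta$ a.e., which is compact in the uniform norm. Take $o(t,w)=w(t)$ and $b=\chi_0+w(t)$. Let $\mathcal P$ contain all probabilities, and let the other data be independent of $w$.

Then (P) is a game with dynamics $\dot x=Ax+Bu+\dot w$, in which the minimizing player must enforce the mixed constraints. Isaacs' extremality condition for the disturbance holds without any smoothness of the value function.

**Proposition 5.1.** *In this setting, any multipliers as in Theorem 2.3(a) satisfy*
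$$\langle p(t),\dot w(t)\rangle=\min_{d\in\Delta}\langle p(t),d\rangle\qquad dt\otimes Q\text{-a.e.}$$

*Proof.* Let $d(p)$ be a Borel selection of the minimizers, and put $\tilde w(t):=\int_0^td(p(s))\,ds$. This is a continuous adapted process with paths in $\mathcal W$. Since $(x,u)$ is a Borel function of $\pi$, the pair $(z,v)(t):=(x,u)(t,\tilde w)$ is predictable. It satisfies the hypotheses of (5) with $\delta=d(p)-\dot w$.

By (ii), $J(z,v)\le\sup_{\mathcal W}J(x,u)=\int J(x,u)\,dP$. Hence (5) gives
$$\mathbb E_Q\int_0^1\langle p,d(p)-\dot w\rangle\,dt\ge0 .$$
The integrand is nonpositive, so it vanishes a.e. □

### 5.3. Compactness of the scenario set

Compactness cannot be dropped from Theorem 2.2. Take $\mathcal W=\,]0,1]$, a constant signal, $A=B=0$, $b=0$, $K=U=\mathbb R$, $f=u-w$ and $\ell=-u$. Condition (S1) holds with $\bar u=-1$. The solution is $u=0$, and no constraint is active along it. Conditions (iii) and (iv) would give $\int\eta\,d\gamma=-1$, contradicting (v).

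### 5.4. Examples

**Example 5.1 (the martingale is needed).** Take $\mathcal W$, $o$ and $\mathcal P$ as in Section 5.2, with $\Delta=[0,3]$. Consider
$$\dot x=u+\dot w,\qquad x(0)=-\tfrac12,\qquad|u|\le2,\qquad x\le1,\qquad\ell=-x-w(t).$$
The hypotheses of Theorem 2.3 hold with $\bar u=-2$. Let
$$x(t):=\min\{2t-\tfrac12,\ t\},\qquad u:=\dot x-\dot w,$$
where $\dot w$ is the upper left derivative. This process is admissible, and its cost is largest only at $w=0$. So (ii) forces $P=\delta_0$.

Let $\tau$ have density $1$ on $]\frac12,1[$ and an atom of mass $\frac12$ at $1$. Let $Q$ be the law of the path $w(t)=3(t-\tau)^+$. Then $\lambda_0=2\cdot\mathbf 1_{\{\tau=1\}}$, and
$$\Lambda(t)=1\quad(t\le\tfrac12),\qquad\Lambda(t)=\frac{\mathbf 1_{\{t<\tau\}}}{\frac32-t}\quad(\tfrac12<t<1).$$
Put
$$p(t):=(\tfrac12-t)^+-\mathbf 1_{\{\tau\le t<1\}} .$$
On $[\frac12,1[$ the compensator of $\mathbf 1_{\{\tau\le t\}}$ is $\int_{1/2}^t\Lambda\,ds$. Hence $\dot p=-\Lambda$ a.e. The singular part is the jump $\mathbf 1_{\{\tau<1\}}$ at $t=1$, where $x=1$.

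The pair $(p,u)$ equals $(\frac12-t,2)$ before $\frac12$, equals $(0,1)$ between $\frac12$ and $\tau$, and equals $(-1,-2)$ between $\tau$ and $1$. Thus $p\in N_{[-2,2]}(u)$ a.e., and Theorem 2.3(a) shows that $(x,u)$ is a solution.

Now take any multipliers of Theorem 2.3 for this solution. Since $P=\delta_0$, we have $Q(\{0\})>0$, and $\Lambda>0$ in the scenario $w=0$. In that scenario, (iii′) gives both $p=0$ and $\dot p=-\Lambda<0$ a.e. on $]\frac12,1[$. So the path of $M$ cannot be piecewise constant, and in particular $M$ cannot be omitted.

If $Q$ had finite support, all martingales would be piecewise constant. Therefore $Q$ has infinite support, and it is not absolutely continuous with respect to $P$.

**Example 5.2 (the term $\eta$ is needed in (iv)).** Let $\mathcal W=[0,1]$, let the signal be constant, and let $\mathcal P$ consist of Lebesgue measure. Consider
$$\dot x=u,\qquad x(0)=0,\qquad x+u\le1+|t-w|,\qquad\ell=-u,$$
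with $K=U=\mathbb R$. Condition (S1) holds with $\bar u=0$. Along $u=e^{-t}$, $x=1-e^{-t}$, the constraint of scenario $w$ is active only at $t=w$.

Take $Q=P$, $\theta_w=\delta_w$ for $w>0$, and
$$p(t,w)=-e^{w-1}\mathbf 1_{\{t<w\}},\qquad\eta(t,w)=\begin{cases}-1-p(t,w),&t\ne w,\\ e^{w-1},&t=w.\end{cases}$$
Conditions (i)–(iv) are immediate. Condition (v) is the identity $-1+\int_t^1e^{w-1}dw+e^{t-1}=0$. So the process is a solution.

Here $\mathbf X=\mathbb R$. If (iv) held with $\eta=0$ on the singular part, then $\xi_p=0$. Conditions (i) and (iii) would give $p=0$ and $\eta=-\lambda_0$ a.e., contradicting (v). Thus the costates must have a singular part even though $\partial f/\partial u=1$. With one scenario, the bounded slope condition rules this out [6, Theorem 5.2].

## 6. Conclusion

Under Slater and semicontinuity assumptions, the Maximum Principle of [6] remains necessary and sufficient when the data range over a compact set of scenarios and the control reacts to an exogenous signal. The additional multipliers are a probability on the scenarios and either a term with zero conditional mean or a martingale. The normal cones are those of the original constraints. We have not treated existence of optimal strategies, noncompact scenario sets such as Brownian paths, or signals that depend on the control.
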